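# Multivariate Normal Rounding, Rigidity, and the Limits of Constrained Max-Cut Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Ye round semidefinite relaxations of constrained max-cut problems by taking the signs of a multivariate normal vector. Their cut has expected value at least $\alpha=0.87856\ldots$ times the relaxation value, but it may violate the constraints. We prove that this rounding is forced. On a fine net of a sphere of sufficiently large fixed dimension, any random cut that nearly attains the ratio $\alpha$ on every pair can be coupled with the normal signs so that each node agrees with probability close to one.

We then show, for nonnegative weights and with ratios measured against the relaxation value, that (a) the feasibility probability $0.91226\ldots$ for $s-u-v$ max-cut is the largest one compatible with the exact ratio $\alpha$, (b) a sign-symmetric constraint on a fixed set of terminals, relaxed by its convex hull, preserves the integrality ratio $\alpha$ if and only if it is a system of $s-t$ constraints, and (c) at ratio $\alpha$, the imbalance bound $0.3493$ for graph bisection cannot be lowered below $1/3$. A separate argument places the integrality ratio of the $s-u-v$ relaxation between $0.8452$ and $0.8453$.

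**Key words.** Semidefinite relaxation, randomized rounding, integrality ratio, $s-u-v$ max-cut, graph bisection, spherical harmonics

## 1 Introduction

Let $c_{ij}\ge0$, $1\le i<j\le n$, be edge weights, not all zero. We study the problem

$$
\text{Maximize}\quad Z(x):=\frac12\sum_{i<j}c_{ij}(1-x_ix_j),\qquad x\in\{-1,1\}^n,
$$

under one of three side constraints:

$$
\begin{aligned}
&\text{(SUV)} && |x_1+x_2+x_3|=1,\\
&\text{(F)} && (x_1,\ldots,x_k)\in F,\\
&\text{(GB)} && e'x=0 .
\end{aligned}
$$

The first is the $s-u-v$ max-cut problem, in which three terminals may not all lie on one side. In the second, $F=-F$ is a fixed nonempty subset of $\{-1,1\}^k$. It includes the $s-t$ max-cut problems, whose constraints are $x_s=x_t$ or $x_s=-x_t$. The third is maximum graph bisection, where $n$ is even and $e$ is the vector of ones.

Goemans and Williamson [11] showed that, without side constraints, a random hyperplane gives a cut of expected value at least $\alpha Z_{SD}$. Here $Z_{SD}$ is the value of the semidefinite relaxation and $\alpha=0.87856\ldots$. Bertsimas and Ye [3] formulated the rounding through the multivariate normal distribution, as their Heuristic H1, and applied it under side constraints. The bound $\alpha Z_{SD}$ persists. The cut always satisfies $s-t$ constraints, and it satisfies (SUV) with probability at least

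$$
p^*=\frac34+\frac{3}{2\pi}\arcsin\frac13=0.91226\ldots .
$$

For (GB), the root mean square of $e'x/n$ is at most $0.3493$; see also Frieze and Jerrum [10]. Heuristic H1 makes no use of the constraints when it rounds. We ask whether a method that does use them can be more often feasible at the same ratio.

Feige and Schechtman [9] proved that $\alpha$ is the integrality ratio without side constraints. The closest result to ours is due to Mossel and Neeman [14, Theorem 1.12]. They showed that a nearly optimal oblivious rounding agrees with a hyperplane rounding at a uniformly random point of the sphere, with an error bound that vanishes only as the dimension grows. Such a statement does not restrict what happens at three specified nodes. For exact bisections, integrality gaps were given by Guruswami et al. [12] and by Brakensiek, Huang, Potechin and Zwick [4]. The latter authors use the balance constraint to force a rounding away from hyperplanes, and obtain the ratio $0.87853$ even for nearly uncorrelated solutions. We know of no earlier upper bound below $\alpha$ for the $s-u-v$ relaxation.

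We prove the following results.

1. **Rigidity (Theorem 1).** On a fine net of a sphere of large fixed dimension, a random cut that nearly attains the ratio $\alpha$ on all pairs is close to H1 at *every* node. In particular, the joint law of any fixed number of nodes is nearly determined. No rotational invariance is assumed.

2. **The $s-u-v$ problem (Theorem 2).** The ratio $\alpha$ can be guaranteed together with feasibility probability $p$ if and only if $p\le p^*$. The rounded ratio $0.878$ is impossible for $p\ge0.923$. For $p=1$ the best ratio lies between $0.8452$ and $0.8453$.

3. **Terminal constraints (Theorem 3).** The convex hull relaxation of (F) has integrality ratio $\alpha$ exactly when $F$ is defined by $s-t$ constraints.

4. **Graph bisection (Theorem 4).** On some instances, expected value $\alpha Z_{SD}$ forces $|e'x|/n$ to concentrate near $1/3$. For every $\beta\in(0,1/2]$, there is also an instance on which no cut with at least $\beta n$ nodes on each side has value $\alpha Z_{SD}$.

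The impossibility results apply to all rounding methods, including those that inspect the weights and use unlimited time. They concern the relaxations of Section 2, which impose no triangle inequalities outside the terminals. They are not hardness results, since for fixed $k$ one can enumerate $F$ and solve a relaxation for each pattern. The losses obtained from Theorem 1 are positive but are not computed, and we do not claim that they exceed $\alpha-0.878$. The numerical bounds $0.923$, $0.8452$ and $0.8453$ have elementary proofs that do not use Theorem 1.

## 2 Semidefinite relaxations and random cuts

Each relaxation has the form

$$
\begin{aligned}
Z_{SD}=\quad\text{Maximize}\quad&\frac12\sum_{i<j}c_{ij}(1-X_{ij})\\
\text{subject to}\quad&X_{jj}=1,\ j=1,\ldots,n,\qquad X\succeq0,
\end{aligned}
$$

with one further constraint:

$$
\begin{aligned}
&\text{(RSUV)} && X_{12}+X_{13}+X_{23}=-1,\\
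&\text{(RF)} && (X_{ij})_{i,j\le k}\in\operatorname{conv}\{aa':a\in F\},\\
&\text{(RGB)} && e'Xe=0 .
\end{aligned}
$$

The first and third are the relaxations in [3]. The *integrality ratio* is the infimum, over all instances, of the best feasible cut value divided by $Z_{SD}$.

Given a feasible $\bar X$, Heuristic H1 draws $\bar x\sim N(0,\bar X)$ and returns $\operatorname{sign}(\bar x)$, where $\operatorname{sign}(0)=1$. If $\bar X$ is the Gram matrix of unit vectors $v_1,\ldots,v_n$, we may take $\bar x_i=\langle\gamma,v_i\rangle$ with $\gamma$ standard normal. Two vectors at angle $\phi$ are then separated with probability $\phi/\pi$. By definition,

$$
\alpha=\min_{0<\phi\le\pi}\frac{\phi/\pi}{(1-\cos\phi)/2}.
$$

Let $\theta$ be the minimizing angle and put $\rho=-\cos\theta$. Then

$$
0.68915<\rho<0.68916,\qquad \frac{\theta}{\pi}=\alpha\,\frac{1+\rho}{2}.
$$

A *random cut* is a random vector $\hat x\in\{-1,1\}^n$ that has the same law as $-\hat x$. This symmetry costs nothing, because a global sign change affects neither value nor feasibility. We call $\hat x$ *$\delta$-good for $\bar X$* if

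$$
\Pr(\hat x_i\ne\hat x_j)\ge\alpha\,\frac{1-\bar X_{ij}}2-\delta\qquad\text{for all }i,j .
$$

The next proposition turns statements about good cuts into instances. Linear programming duality is used in a similar way in [16].

**Proposition 1** *Let $\bar X$ be feasible for one of the relaxations and let $\delta>0$. Let $\mathcal P$ be a nonempty compact convex set of laws of random cuts, none of which is $\delta$-good for $\bar X$. Then there are nonnegative weights such that every law in $\mathcal P$ satisfies*

$$
\mathrm E[Z(\hat x)]\le(\alpha-\delta)Z_{SD}.
$$

**Proof.** Let $c$ range over nonnegative weights of sum one. By hypothesis,

$$
\max_{\mathcal P}\ \min_c\ \sum_{i<j}c_{ij}\Big(\Pr(\hat x_i\neq\hat x_j)-\alpha\frac{1-\bar X_{ij}}2\Big)\le-\delta .
$$

The minimax theorem gives one $c$ for which the sum is at most $-\delta$ throughout $\mathcal P$. Since $\bar X$ is feasible, $\mathrm E[Z(\hat x)]\le\alpha Z_{SD}-\delta$. Finally, $Z_{SD}\le1$. ■

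## 3 Rigidity of multivariate normal rounding

Let $S$ be the unit sphere of $\Re^d$ and $\sigma$ its uniform probability measure. A finite list of points of $S$, with repetitions allowed, is a *$\delta$-net* if every point of $S$ is within Euclidean distance $\delta$ of one of them.

**Theorem 1** *There is an absolute constant $d_0$ such that, for every $d\ge d_0$, the following holds with a constant $C_d\ge1$. Let $v_1,\ldots,v_n$ be a $\delta$-net of $S$ with Gram matrix $\bar X$, and let $\hat x$ be $\delta$-good for $\bar X$. Then $\hat x$ can be coupled with $\bar x\sim N(0,\bar X)$ so that*

$$
\Pr\big(\hat x_i\ne\operatorname{sign}(\bar x_i)\big)\le C_d\,\delta^{1/(16d+16)}\qquad\text{for every } i=1,\ldots,n. \tag{1}
$$

Some restriction on $d$ is necessary, since $\alpha$ can be exceeded in dimensions two and three (Avidor and Zwick [1]).

We first prove a stability inequality for hemispheres. The neighborhood of a specified node has exponentially small measure in $d$, so an error term polynomially small in $d$ would be too large for our purpose. Our inequality has no such term.

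### 3.1 A stability inequality for hemispheres

We use standard facts about spherical harmonics; see Dai and Xu [8]. Let $\mathcal H_k$ be the space of harmonics of degree $k$, and let $f_k$ be the component of $f\in L^2(\sigma)$ in it. The spherical Laplacian acts on $\mathcal H_k$ as $-k(k+d-2)$.

Let $T_sf(x)$ be the average of $f$ over $\{y\in S:\langle x,y\rangle=s\}$. The operator $T_s$ is self-adjoint and acts on $\mathcal H_k$ as multiplication by

$$
P_k(s)=\mathrm E\big[(s+\mathrm i\sqrt{1-s^2}\,U)^k\big],
$$

where $U$ has density proportional to $(1-u^2)^{(d-4)/2}$ on $[-1,1]$.

For $g\in S$, put $h_g(x)=\operatorname{sign}\langle g,x\rangle$. We use the notation

$$
t=\sqrt d\,\langle g,x\rangle,\qquad \tau=\frac{|t|}{\sqrt{1-t^2/d}}\ge|t|,\qquad G_d(z)=\Pr(\sqrt d\,|U|\le z).
$$

If $y$ is uniform subject to $\langle x,y\rangle=s$, then $\langle g,y\rangle$ has the law of $s\langle g,x\rangle+\sqrt{1-s^2}\sqrt{1-\langle g,x\rangle^2}\,U$. Hence, for $0<s<1$,

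$$
T_sh_g(x)=-T_{-s}h_g(x)=h_g(x)\,G_d\Big(\frac{s\,\tau}{\sqrt{1-s^2}}\Big). \tag{2}
$$

As $d\to\infty$, the densities of $t$ and of $\sqrt d\,U$ converge to the standard normal density, uniformly on compact sets.

**Lemma 1** *For fixed $0<s<1$,*

$$
\lim_{d\to\infty}\ \sup_{k\ge0}\ (1+k^2)\,|P_k(s)-s^k|=0 .
$$

**Proof.** For each fixed $k$ we have $P_k(s)\to s^k$, because $U\to0$ in probability. For $k\ge1$, the inequality $\exp(-z)\le6/z^3$ gives

$$
|P_k(s)|\le\mathrm E\big[(1-(1-s^2)(1-U^2))^{k/2}\big]\le\frac{48\,\mathrm E[(1-U^2)^{-3}]}{k^3(1-s^2)^3}.
$$

The last expectation is finite for $d=10$. It decreases with $d$, since $|U|$ decreases stochastically. Thus $(1+k^2)|P_k(s)-s^k|\to0$ as $k\to\infty$, uniformly in $d\ge10$. ■

**Lemma 2** *For all large $d$ and all $\tau\ge0$,*

$$
G_d(0.951\,\tau)-0.93\,G_d(\tau)\ge0.016\min(\tau,2).
$$

**Proof.** Let $w(\tau)$ be the limit of the left side as $d\to\infty$. The convergence is uniform on $[0,\infty)$, and the derivatives converge uniformly on $[0,2]$. With $z=\tau^2/2$,

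$$
w'(\tau)=\sqrt{2/\pi}\,\exp(-z)\Big(0.951\exp\big((1-0.951^2)z\big)-0.93\Big)\ge\sqrt{2/\pi}\,\exp(-z)\,(0.021+0.09z).
$$

So $w$ is increasing. Since $\exp(z)\le1+4z$ for $0\le z\le2$, we also have $w'\ge0.021\sqrt{2/\pi}>0.0167$ on $[0,2]$. All the functions vanish at $0$, so convergence of the derivatives proves the lemma for $\tau\le2$. For $\tau\ge2$, use $w(\tau)\ge w(2)>0.0334$ and uniform convergence. ■

**Lemma 3** *Let $d$ be large, $g\in S$, and $q:S\to[-2,2]$ measurable. Put $J=\int|q|\min(|t|,2)\,d\sigma$. Then*

$$
\sum_{k\ge0}\frac{\|q_k\|^2}{1+k^2}\le110\,J .
$$

**Proof.** For a polynomial $\varphi$ on $S$, let

$$
\mathcal E=\int\Big(\varphi^2+\frac{|\nabla\varphi|^2}d\Big)d\sigma=\sum_k\Big(1+\frac{k(k+d-2)}d\Big)\|\varphi_k\|^2\le\sum_k(1+k^2)\|\varphi_k\|^2 .
$$

It suffices to prove $\langle q,\varphi\rangle^2\le110\,J\mathcal E$. The lemma then follows by taking $\varphi=\sum_{k\le M}q_k/(1+k^2)$ and letting $M\to\infty$.

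Write $x=(t/\sqrt d)\,g+\sqrt{1-t^2/d}\;z$, where $z$ is a unit vector orthogonal to $g$. Under $\sigma$, the variables $t$ and $z$ are independent. For large $d$, the density $p$ of $t$ satisfies $1/5\le p\le1/2$ on $[-1,1]$. On this interval we also have $|\partial x/\partial t|^2=1/(d-t^2)\le2/d$. Define

$$
a(z)=\max_{|t|\le1}|\varphi(t,z)|,\qquad b(z)=\int_{-1}^1|q(t,z)|\,p(t)\,dt .
$$

The elementary bound $a(z)^2\le2\int_{-1}^1(\varphi^2+(\partial_t\varphi)^2)\,dt$ gives $\mathrm E[a^2]\le20\,\mathcal E$. Since $|q|p\le1$ on $[-1,1]$, we have $\int_{-1}^1|q|\,p\,|t|\,dt\ge b(z)^2/4$, and so $\mathrm E[b^2]\le4J$.

By the Cauchy–Schwarz inequality, the region $|t|\le1$ contributes at most $\sqrt{80J\mathcal E}$ to $|\langle q,\varphi\rangle|$. The region $|t|>1$ contributes at most $\sqrt{2J\mathcal E}$, because $q^2\le2|q|$. Finally, $(\sqrt{80}+\sqrt2)^2<110$. ■

**Proposition 2** *There is $d_0$ such that the following holds for $d\ge d_0$. Let $(x,y)$ be a uniformly random pair in $S$ at angle $\theta$. For every measurable $f:S\to\{-1,1\}$ there is $g\in S$ with*

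$$
\Pr\big(f(x)\ne f(y)\big)\le\frac\theta\pi-10^{-5}\,\sigma(f\ne h_g)^2 .
$$

**Proof.** Put $r=1/\sqrt2$ and

$$
A=-T_{-\rho},\qquad B=\tfrac12(T_r-T_{-r}),\qquad W=A-0.93\,B .
$$

The probability in the statement is $(1+\langle f,Af\rangle)/2$, and it equals $\theta/\pi$ when $f$ is a hemisphere function. Choose $g$ so that $\int f(x)\,x\,d\sigma$ is a nonnegative multiple of $g$. Let $h=h_g$ and $q=f-h=-|q|h$, and define $J$ as in Lemma 3.

*The operator $B$.* We use the four-term inequality of Clauser, Horne, Shimony and Holt [7]. Kindler and O'Donnell [13] used the same circle argument in Gaussian space.

Let $f^o(x)=(f(x)-f(-x))/2$, so that $\langle f,Bf\rangle=\langle f^o,T_rf^o\rangle$. Take five points spaced by $\pi/4$ along a uniformly random half great circle. The values of $f^o$ at these points are $a_0,a_1,a_2,a_3,-a_0\in[-1,1]$, and

$$
a_0a_1+a_1a_2+a_2a_3-a_3a_0\le|a_0+a_2|+|a_2-a_0|\le2 .
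$$

Taking expectations gives $\langle f,Bf\rangle\le1/2=\langle h,Bh\rangle$. Therefore

$$
\langle h,Ah\rangle-\langle f,Af\rangle\ge\langle h,Wh\rangle-\langle f,Wf\rangle=-2\langle q,Wh\rangle-\langle q,Wq\rangle. \tag{3}
$$

*The linear term.* We have $\rho/\sqrt{1-\rho^2}>0.951$ and $r/\sqrt{1-r^2}=1$. By (2) and Lemma 2, $h\cdot Wh\ge0.016\min(|t|,2)$ pointwise. Thus

$$
-2\langle q,Wh\rangle\ge0.032\,J. \tag{4}
$$

*The quadratic term.* The eigenvalue of $W$ on $\mathcal H_1$ is $\rho-0.93r<0.032$. It is $-P_k(\rho)$ for even $k$, and $P_k(\rho)-0.93P_k(r)$ for odd $k$. Since $(\rho/r)^3<0.93$, we have $\rho^k-0.93r^k<0$ for $k\ge3$.

By Lemma 1, once $d$ is large, every eigenvalue with $k\ne1$ is at most $10^{-6}/(1+k^2)$. Lemma 3 then gives

$$
\langle q,Wq\rangle\le0.032\,\|q_1\|^2+0.00011\,J. \tag{5}
$$

By the choice of $g$, the function $q_1$ is a multiple of $t$, which has norm one. Hence $\|q_1\|=L:=\int|q||t|\,d\sigma$. Moreover, $0\le\langle f,t\rangle=\int|t|\,d\sigma-L$. Since $\int|t|\,d\sigma\to\sqrt{2/\pi}$, we obtain $L\le0.8$ for large $d$.

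Now use $t^2/\min(|t|,2)\le|t|+t^4/54$ and $\int t^4d\sigma\le3$. The Cauchy–Schwarz inequality yields

$$
L^2\le J\int|q|\,\frac{t^2}{\min(|t|,2)}\,d\sigma\le J\Big(L+\frac19\Big)\le0.92\,J. \tag{6}
$$

Combining (3)–(6) gives $\langle h,Ah\rangle-\langle f,Af\rangle\ge0.002\,J$. The term $k=0$ of Lemma 3, applied to $|q|$, gives $4\sigma(f\ne h)^2\le110J$. The proposition follows. ■

Feige and Schechtman [9] proved that hemispheres are optimal for pairs at angle *at least* $\theta$. Those pairs have slack in the ratio $\alpha$, which is why we need the exact angle. Proposition 2 also implies that the basic relaxation has ratio $\alpha$ in large fixed dimension, contrary to a conjecture in [1]; see [6, 16] for that question. Here we use the proposition only for its stability term.

### 3.2 Proof of Theorem 1

The letter $C$ denotes constants that depend only on $d$. Put $\varepsilon=\delta^{1/(4d+4)}$. We may assume $\varepsilon\le1/100$, since otherwise (1) holds with $C_d=4$.

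**Step 1. The cut is close to a hemisphere on average.** For $x\in S$, let $f(x)=\hat x_j$, where $j$ is the least index of a net point nearest to $x$. Since $\hat x$ is $\delta$-good,

$$
\begin{aligned}
\Pr(f(x)\ne f(y))&\ge\theta/\pi-2\delta&&\text{if }\langle x,y\rangle\le-\rho,\\
\Pr(\hat x_i\ne f(y))&\ge\theta/\pi-2\delta&&\text{if }\langle v_i,y\rangle\le-\rho .
\end{aligned} \tag{7}
$$

For each of the finitely many values of $\hat x$, choose $g=g(\hat x)$ by Proposition 2, with $g(-\hat x)=-g(\hat x)$. Then $g$ has the same law as $-g$. Averaging the first line of (7) over pairs at angle $\theta$ gives $\mathrm E[\sigma(f\ne h_g)^2]\le2\cdot10^5\delta$. Hence

$$
\mathrm E[\sigma(f\ne h_g)]\le C\sqrt\delta. \tag{8}
$$

**Step 2. The vector $g$ is nearly uniform.** We recover the law of $g$ from the probabilities with which it separates pairs at angle $\theta$. This is a problem of Pompeiu type, and we treat it by the usual harmonic method. Let

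$$
x^\pm=(\cos\tfrac\theta2,\pm\sin\tfrac\theta2,0,\ldots,0),\qquad \ell(z)=h_z(x^+)\,h_z(x^-).
$$

For an orthogonal matrix $O$, write $(O\varphi)(z)=\varphi(O^{-1}z)$, and let $dO$ be the Haar probability measure. Define

$$
\Phi(O)=\mathrm E[(O\ell)(g)]-\Big(1-\frac{2\theta}\pi\Big)=2\Big(\frac\theta\pi-\Pr\big(h_g(Ox^+)\ne h_g(Ox^-)\big)\Big).
$$

Every hemisphere separates a fraction $\theta/\pi$ of the pairs at angle $\theta$, so $\int\Phi\,dO=0$. By (7),

$$
\Phi(O)\le4\delta+2\sum_\pm\Pr\big(f(Ox^\pm)\ne h_g(Ox^\pm)\big).
$$

These two facts and (8) imply

$$
\int|\Phi|\,dO=2\int\max(\Phi,0)\,dO\le C\sqrt\delta. \tag{9}
$$

Next we show that $\ell$ has a component that is not too small in every even degree. Let $C_j^{\lambda}$ denote the Gegenbauer polynomials. For even $m\ge2$, the function

$$
\Psi_m(z)=(z_1^2-z_2^2)\,C_{m-2}^{d/2+1}(z_d)
$$

belongs to $\mathcal H_m$, and $|\Psi_m|\le C_{m-2}^{d/2+1}(1)\le Cm^{d+1}$. The function $\ell$ depends only on the polar angle $\phi$ of $(z_1,z_2)$, and $\int_0^{2\pi}\ell\cos2\phi\,d\phi=4\sin\theta$. Thus $\langle\ell,\Psi_m\rangle$ equals a positive constant, independent of $m$, times

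$$
\int_{-1}^1C_{m-2}^{d/2+1}(s)\,(1-s^2)^{(d-1)/2}\,ds .
$$

The weight here is the orthogonality weight for $\lambda=d/2$. The identity $\lambda(C_j^{\lambda+1}-C_{j-2}^{\lambda+1})=(j+\lambda)C_j^\lambda$ therefore shows that the integral is the same for all even $m\ge2$. Hence

$$
\langle\ell,\Psi_m\rangle=\langle\ell,\Psi_2\rangle>0 .
$$

For all $Y\in\mathcal H_m$ and $z\in S$, we claim that

$$
\int(O\ell)(z)\,\langle O\Psi_m,Y\rangle\,dO=\frac{\langle\ell,\Psi_m\rangle}{\dim\mathcal H_m}\,Y(z). \tag{10}
$$

For fixed $z$, the left side is a linear functional of $Y$ that is invariant under the stabilizer of $z$. By uniqueness of the zonal harmonic, it is a multiple of $Y(z)$. Invariance of $dO$ shows that the multiple does not depend on $z$. Taking the trace over $\mathcal H_m$ identifies the multiple and proves (10).

Put $z=g$ in (10) and take expectations. Using $\int\langle O\Psi_m,Y\rangle\,dO=0$, the bound $\dim\mathcal H_m\le Cm^{d-2}$, and (9), we get

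$$
|\mathrm E[Y(g)]|\le Cm^{2d}\sqrt\delta\,\|Y\|,\qquad Y\in\mathcal H_m. \tag{11}
$$

For odd $m$ the left side is zero by symmetry, so (11) holds for all $m\ge1$.

Let $\varphi$ be a $1$-Lipschitz function on $S$ with mean zero. Jackson's theorem on the sphere [15] provides a polynomial of degree at most $M$ within uniform distance $C/M$ of $\varphi$. Its harmonic components have norm at most $C$. Taking $M=\lceil1/\varepsilon\rceil$ and applying (11),

$$
|\mathrm E[\varphi(g)]|\le\frac CM+CM^{2d+1}\sqrt\delta\le C\varepsilon .
$$

By Kantorovich–Rubinstein duality [17], the supremum of the left side over such $\varphi$ equals the least expected distance in a coupling of $g$ with a uniform $\omega\in S$. We can therefore couple $\hat x$ with a uniform $\omega$ so that $\mathrm E|g-\omega|\le C\varepsilon$. Since $\sigma(h_g\ne h_\omega)\le|g-\omega|/2$, inequality (8) gives

$$
\mathrm E[\sigma(f\ne h_\omega)]\le C\varepsilon. \tag{12}
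$$

**Step 3. Every node follows the hemisphere.** Fix $i$ and put $\eta=\sqrt\varepsilon\le0.1$. Independently of $(\hat x,\omega)$, choose $y$ uniformly from the band

$$
\{y\in S:\ \rho\le-\langle v_i,y\rangle\le\rho+\eta\}.
$$

The band has measure at least $\eta/C$. Thus (12) gives $\Pr(f(y)\ne h_\omega(y))\le C\eta$, and (7) gives

$$
\Pr(\hat x_i\ne h_\omega(y))\ge\theta/\pi-C\eta .
$$

Because $\omega$ is uniform and independent of $y$,

$$
\Pr(h_\omega(v_i)\ne h_\omega(y))\le\theta/\pi+C\eta .
$$

Given $(\hat x,\omega)$, the mean of $h_\omega(y)$ is an average of $T_{-s}h_\omega(v_i)$ over $s\in[\rho,\rho+\eta]$. By (2) and Lemma 2, it equals $-h_\omega(v_i)\,b(\omega)$ for some $b(\omega)\ge0.016\,|\langle\omega,v_i\rangle|$. Subtracting the last two displays, we obtain

$$
C\eta\ \ge\ \tfrac12\,\mathrm E\big[(\hat x_i-h_\omega(v_i))\,h_\omega(y)\big]=\mathrm E\big[b(\omega)\,\mathbf 1\{\hat x_i\ne h_\omega(v_i)\}\big].
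$$

Consequently,

$$
\Pr(\hat x_i\ne h_\omega(v_i))\le\Pr\big(|\langle\omega,v_i\rangle|\le\sqrt\eta\big)+C\sqrt\eta\le C\varepsilon^{1/4}.
$$

The coupling does not depend on $i$. Multiply $\omega$ by an independent $\chi_d$ variable to obtain a standard normal vector $\gamma$, and set $\bar x_j=\langle\gamma,v_j\rangle$. This proves (1). ■

## 4 Limits of rounding under side constraints

### 4.1 The $s-u-v$ max-cut problem

Let $R(p)$ be the supremum of the numbers $r$ such that every instance of (SUV) has a random cut that is feasible with probability at least $p$ and satisfies $\mathrm E[Z(\hat x)]\ge rZ_{SD}$. Thus $R(1)$ is the integrality ratio of (RSUV). Theorem 3 of [3] shows that H1, applied to an optimal solution of (RSUV), is feasible with probability at least $p^*$. Hence $R(p^*)\ge\alpha$.

To analyze H1 conditioned on feasibility, we need a bound for short edges.

**Lemma 4** *Let the Gram matrix of $v_1,\ldots,v_n$ be feasible for (RSUV), and let $v_i,v_j$ make an angle $\phi\in(0,\pi)$. With probability at least $\phi/(4\pi)$, Heuristic H1 returns a feasible cut that separates $i$ and $j$.*

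**Proof.** We may assume that the ambient dimension is at least four. Let $x(s)$ be the unit-speed great circle with $x(0)=v_i$ and $x(\phi)=v_j$, and let $\dot x(s)$ be its tangent vector.

Write the component of $\gamma$ in the plane of this circle as $r\,\dot x(s)$, with $r\in\Re$ and $0\le s<\pi$. The pair $(r,s)$ has density $|r|\exp(-r^2/2)/(2\pi)$. Up to a null set, the two nodes are separated exactly when $s<\phi$. The probability in the lemma is therefore

$$
\frac1{\sqrt{2\pi}}\int_0^\phi\mathrm E\big[\,|\langle\gamma_s,\dot x(s)\rangle|\;\mathbf 1\{\gamma_s\text{ gives a feasible cut}\}\big]\,ds, \tag{13}
$$

where $\gamma_s$ is standard normal on $x(s)^\perp$.

Fix $s$ with $x(s)\notin\{\pm v_1,\pm v_2,\pm v_3\}$; this excludes finitely many values. Put $b_a=\langle v_a,x(s)\rangle$ for $a=1,2,3$. The projections $v_a-b_ax(s)$ are nonzero, and their three pairwise inner products sum to

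$$
-1-(b_1b_2+b_1b_3+b_2b_3)\le0 .
$$

The inequality holds on $[-1,1]^3$ because the expression is multilinear and the inequality holds at the vertices. So two of the projections make an angle of at least $\pi/2$. The event $D$ that $\gamma_s$ separates these two has probability at least $1/2$, and it implies feasibility.

Project $\gamma_s$ onto a three-dimensional subspace of $x(s)^\perp$ containing these two projections and $\dot x(s)$. The direction $\omega$ of the result is uniform and independent of its length, and $D$ depends only on $\omega$. In three dimensions, $|\langle\omega,\dot x(s)\rangle|$ is uniform on $[0,1]$. An event of probability at least $1/2$ therefore carries at least a quarter of its mean. Hence the expectation in (13) is at least $\frac14\sqrt{2/\pi}$. ■

**Theorem 2** *The function $R$ has the following properties.*

**(a)** *$R(p)=\alpha$ for $p\le p^*$. There is an absolute constant $C$ such that*

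$$
R(p^*+\varepsilon)\le\alpha-(\varepsilon/C)^C\qquad\text{for }0<\varepsilon\le1-p^* .
$$

**(b)** *$R(p)\le(6-2p)/(3+\sqrt3)$ for $0\le p\le1$.*

**(c)** *Repeating H1 until its cut is feasible gives expected value at least $0.8452\,Z_{SD}$. Hence $R(1)\ge0.8452$.*

**Proof.** (a) Adding three isolated terminals to the instances of [9] shows that $R(p)\le\alpha$ for all $p$. Together with $R(p^*)\ge\alpha$, this gives the first assertion.

For the second, take $d=d_0$ and $\delta=(\varepsilon/(6C_d))^{16d+16}$. Choose $v_1,v_2,v_3\in S$ with pairwise inner products $-1/3$, and extend them to a $\delta$-net. Its Gram matrix $\bar X$ is feasible for (RSUV).

A feasible cut separates exactly two of the three terminal pairs, and an infeasible cut separates none. So H1 is feasible with probability exactly $\frac3{2\pi}\arccos(-1/3)=p^*$. By Theorem 1 and a union bound over the terminals, every $\delta$-good cut is feasible with probability at most $p^*+\varepsilon/2$. Apply Proposition 1 to the set of laws that are feasible with probability at least $p^*+\varepsilon$.

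(b) Take a cycle of length six with unit weights, and let the terminals be alternate nodes. Use $v_1,v_2,v_3$ as in (a). Give the node between terminals $a$ and $b$ the vector $-(v_a+v_b)/|v_a+v_b|$. Every edge then has inner product $-1/\sqrt3$, so $Z_{SD}\ge3+\sqrt3$.

A cut of a cycle has an even number of edges, and the cut with six edges puts all terminals on one side. Feasible cuts thus have value at most four. A random cut that is feasible with probability at least $p$ has expected value at most $6-2p$.

(c) Consider an edge whose vectors make an angle $\phi>0$. We show that, conditional on feasibility, it is cut with probability at least $0.8452\,(1-\cos\phi)/2$. If $\phi\le0.37$, Lemma 4 bounds this probability below by

$$
\frac{\phi}{4\pi}\ge0.8452\,\frac{\phi^2}4\ge0.8452\,\frac{1-\cos\phi}2 .
$$

If $\phi\ge0.37$, we use the lower bound

$$
1-\frac{1-\phi/\pi}{p^*}=\frac{\phi-\pi(1-p^*)}{\pi p^*}.
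$$

We have $\pi(1-p^*)<0.27565$ and $0.8452\,\pi p^*/2<\kappa:=1.2112$. It therefore suffices to show that

$$
\psi(\phi)=\phi-0.27565-\kappa(1-\cos\phi)
$$

is nonnegative on $[0.37,\pi]$. Its derivative $1-\kappa\sin\phi$ is positive, then negative, then positive. So the minimum is attained at $0.37$ or at $\phi_1=\pi-\arcsin(1/\kappa)$.

At the first point, $\psi(0.37)>0.01$. At the second, $\phi_1>2.17027$ and $\kappa(1-\cos\phi_1)=\kappa+\sqrt{\kappa^2-1}<1.89458$, so $\psi(\phi_1)>0$. Summing over the edges completes the proof. ■

**Corollary 1** *The integrality ratio of (RSUV) satisfies*

$$
0.8452\le R(1)\le2-\frac2{\sqrt3}<0.8453 .
$$

*Moreover, $R(p)<0.878$ for $p\ge0.923$, and the bound in Theorem 2(b) is within $0.004$ of $R(p)$ throughout $[p^*,1]$.*

**Proof.** Only the last assertion needs an argument. Mixing H1 with the method in (c) shows that $R$ lies above the segment joining $(p^*,\alpha)$ to $(1,0.8452)$. The linear bound in (b) is below $0.8824$ at $p^*$ and below $0.8453$ at $1$. ■

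### 4.2 General constraints on terminals

Call $F$ *of $s-t$ type* if it is the solution set in $\{-1,1\}^k$ of a possibly empty system of equations $x_s=x_t$ and $x_s=-x_t$. The next lemma is a special case of a theorem of Baker and Pixley [2].

**Lemma 5** *Let $F=-F$ be nonempty. If $\operatorname{sign}(a+b+c)\in F$ for all $a,b,c\in F$, then $F$ is of $s-t$ type.*

**Proof.** Let the sign vector $x$ satisfy every equation $x_s=\pm x_t$ that holds throughout $F$. We show by induction on $|I|$ that some member of $F$ agrees with $x$ on the index set $I$.

For $|I|\le2$ this follows from $F=-F$ and the choice of $x$. For $|I|\ge3$, delete each of three distinct indices in turn, and take a member of $F$ that agrees with $x$ on the rest of $I$. The coordinatewise majority of these three members agrees with $x$ on all of $I$. Taking $I=\{1,\ldots,k\}$ gives $x\in F$. ■

**Theorem 3** *Let $F=-F$ be a nonempty subset of $\{-1,1\}^k$. The integrality ratio of (RF) equals $\alpha$ if $F$ is of $s-t$ type, and is strictly smaller than $\alpha$ otherwise.*

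**Proof.** Suppose that $F$ is of $s-t$ type. Each equation $x_s=\pm x_t$ forces $X_{st}=\pm1$ in (RF). As in [3], H1 is then feasible with probability one, so the ratio is at least $\alpha$. The instances of [9], with isolated terminals added, show that it is at most $\alpha$.

Otherwise, Lemma 5 gives $a,b,c\in F$ with $\operatorname{sign}(a+b+c)\notin F$. Let $Y=|F|^{-1}\sum_{z\in F}zz'$. The support of $N(0,Y)$ is the linear span of $F$. It contains $a+b+c$, which has no zero coordinate. Hence the sign vector of $N(0,Y)$ lies outside $F$ with some probability $\mu>0$.

Realize $Y$ by unit vectors in dimension $d=\max(d_0,k)$. Choose $\delta$ so that the right side of (1) is less than $\mu/k$, and extend these vectors to a $\delta$-net. Its Gram matrix is feasible for (RF). By Theorem 1, every $\delta$-good cut is infeasible with positive probability. Proposition 1, applied to the laws supported on feasible cuts, gives an instance with ratio at most $\alpha-\delta$. ■

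Every convex constraint on the terminal block of $X$ that is valid for $F$ is implied by (RF). The strict loss therefore also holds for the relaxation in [3] of any feasible system $|a_i'x|=b_i$ on the terminals whose solution set is not of $s-t$ type. It occurs even when the only constraint is that $k\ge3$ terminals are not all on one side, however large $k$ is.

### 4.3 The maximum graph bisection problem

**Theorem 4** *The following statements hold for the relaxation (RGB).*

**(a)** *For every $0<\varepsilon\le1/3$, there are $\delta>0$ and an instance on which every random cut with $\mathrm E[Z(\hat x)]>(\alpha-\delta)Z_{SD}$ satisfies*

$$
\mathrm E\,\Big|\frac{|e'\hat x|}n-\frac13\Big|<\varepsilon,\qquad\text{and hence}\qquad\frac{\sqrt{\mathrm E[(e'\hat x)^2]}}n>\frac13-\varepsilon .
$$

**(b)** *For every $0<\beta\le1/2$, there are $\delta>0$ and an instance on which every cut with at least $\beta n$ nodes on each side has value at most $(\alpha-\delta)Z_{SD}$.*

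**Proof.** Both parts use the same configuration. Let $w_1,\ldots,w_k$ be the unit vertices of a regular simplex centered at the origin, in dimension $d=\max(d_0,k)$. Let $\mathcal N$ be a $\delta$-net consisting of antipodal pairs. Take $\mathcal N$ together with $N$ copies of each $w_j$, where $N$ is even.

These $n=kN+|\mathcal N|$ vectors sum to zero, so their Gram matrix is feasible for (RGB). Almost surely, H1 splits $\mathcal N$ evenly. Let $\zeta$ be the right side of (1), which does not depend on $N$. Under the coupling of Theorem 1, a $\delta$-good cut differs from H1 in at most $\zeta n$ coordinates in expectation.

(a) Take $k=3$. Choose $\delta$ so that $\zeta\le\varepsilon/4$, and then $N$ so that $1/3-N/n<\varepsilon/2$. Since $w_1+w_2+w_3=0$, the cut of H1 has $|e'x|=N$ almost surely. Every $\delta$-good cut therefore satisfies

$$
\mathrm E\,\Big|\frac{|e'\hat x|}n-\frac13\Big|\le2\zeta+\frac13-\frac Nn<\varepsilon .
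$$

Apply Proposition 1 to the laws for which the left side is at least $\varepsilon$. This set is compact and convex, and it contains the laws supported on bisections.

(b) Take $k\ge4/\beta$. With some probability $\mu>0$, depending only on $k$, the vector $w_1$ is the only vertex of the simplex on the positive side of H1. Choose $\delta$ so that $\zeta<\mu\beta/2$, and then $N$ so that $|\mathcal N|\le\beta n/2$.

On the event just described, H1 has $N+|\mathcal N|/2\le\beta n/2$ positive nodes. Consider a random cut that always has at least $\beta n$ nodes on each side. Under any coupling, it differs from H1 in at least $\mu\beta n/2>\zeta n$ coordinates in expectation. It is therefore not $\delta$-good, and Proposition 1 applies. ■

Part (a) shows that no method with ratio $\alpha$ can replace the constant $0.3493$ in [3, Theorem 5] by a number below $1/3$. Part (b) shows that, although H1 has expected value at least $\alpha Z_{SD}$ and is roughly balanced with constant probability, the value and the balance need not occur in the same cut.
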